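# Tight Sample Complexity of Robust Aggregators for Federated Policy Gradient with Adversaries

Claude

*Autonomous unpublished manuscript*

## Abstract

In federated policy gradient with $N$ agents, $f$ of them adversarial, the server combines gradient estimates with a robust aggregator. Ganesh et al. (2024) bounded the sample complexity of six standard aggregators and, from upper bounds alone, classified three as optimal and three as suboptimal. We determine all six complexities up to logarithmic factors, jointly in $N$, $f\le N/4$, the dimension $d$ and a small accuracy $\epsilon$, and the classification changes. The geometric median, for which their bound gives no speedup, attains the optimal rate $\epsilon^{-2}(1/N+f^2/N^2)$ in every dimension. The trimmed mean pays $f/N$ in place of $f^2/N^2$ in high dimension. Krum pays an additional $N^{-2/d}\epsilon^{-2}$, and a single agent that always reports zero forces this cost. All lower bounds hold on explicit Markov decision processes.

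## 1 Introduction

Federated reinforcement learning is useful when adding agents reduces the number of trajectories that each must sample. If some agents send arbitrary messages, the server cannot simply average, and the speedup that remains depends on its aggregator.

Ganesh et al. (2024) study this dependence for Res-NHARPG, a normalized, variance-reduced policy gradient method. An aggregator is $(f,\lambda)$-resilient if its distance from the honest mean is at most $\lambda$ times the honest diameter. For such aggregators they prove a per-agent sample complexity of $\tilde O(\epsilon^{-2}(1/N+\lambda^2))$. Their Table 1 marks minimum diameter averaging (MDA), the coordinate-wise trimmed mean (CWTM) and the mean around the median (MeaMed) as order optimal. It marks the coordinate-wise median (CWMed), Krum and the geometric median (GM) as suboptimal. However, $\lambda$ describes the worst arrangement of the honest vectors, and honest agents may never produce that arrangement.

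**Related Works:**

**1. Reinforcement Learning with Adversaries:** Fan et al. (2021) give stationarity guarantees for Byzantine policy gradient. Ganesh et al. (2024) obtain global guarantees by building on Fatkhullin et al. (2023). Tabular problems are treated by Chen et al. (2022) and Maity & Mitra (2026). The benchmark factor $1/N+f^2/N^2$ comes from Alistarh et al. (2018) and Yin et al. (2018), and is known to be attainable by methods that use a bound on $f$ or on the noise.

**2. Worst-Case Coefficients of Aggregators:** Analyses with agent-side momentum typically summarize an aggregator by one coefficient (Karimireddy et al., 2021; Farhadkhani et al., 2022; Allouah et al., 2023). The coefficients of Allouah et al. give a factor $f/N$ for CWTM and a constant factor for CWMed, GM and Krum. Bareilles et al. (2026) refine the bounds for Krum. Ruan et al. (2026) prove tightness in terms of such a coefficient by constructing a bad aggregator, which does not determine the rate of any standard rule. El Mhamdi et al. (2018) and Xie et al. (2019) exploit Krum's preference for central vectors. Our attack uses the same weakness, and we find its exact exponent.

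**3. Medians of Independent Averages:** Normal approximation shows that a median of independent averages is nearly unbiased (Yin et al., 2018; Minsker, 2019). Minsker & Strawn (2023) prove dimension-free bounds for the geometric median under density and moment conditions. These results are closest to our upper bounds. In our setting the honest errors are dependent, their law is influenced by the adversary, and they need not have densities.

**Main Contributions:** We ask:

*How many trajectories does Res-NHARPG actually need with each of the six aggregators?*

1. We prove matching upper and lower bounds for all six (Table 1).
2. GM is optimal in every dimension, although it is not given $f$. The proof rests on a dimension-free bound for geometric medians of dependent martingales, with no symmetry or density assumption.
3. The speedup of Krum is $\min\{N,\,N^2/f^2,\,N^{2/d}\}$.
4. For the coordinate-wise rules, the dimension enters through an additive term. This term is present even when no agent deviates from the protocol.

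## 2 Problem Setup

Consider a Markov decision process (MDP) with discount $\gamma$, a fixed initial distribution and rewards in $[-R,R]$. For $\theta\in\mathbb R^d$, let $J(\theta)$ be the expected discounted return of the policy $\pi_\theta$, and let $J_H(\theta)$ be its truncation to $H$ steps. Let $J^*$ be the optimal return over all policies.

For a trajectory $\tau$ with rewards $r_k$, put
$$\Phi(\tau,\theta)=\sum_{h<H}\Big(\sum_{k=h}^{H-1}\gamma^kr_k\Big)\log\pi_\theta(a_h|s_h),$$
$$g=\nabla\Phi,\qquad B=\nabla\Phi\sum_{h<H}\nabla\log\pi_\theta(a_h|s_h)^\top+\nabla^2\Phi .$$
When $\tau$ is sampled from $\pi_\theta$, the estimators $g$ and $B$ are unbiased for $\nabla J_H(\theta)$ and $\nabla^2J_H(\theta)$.

Each of $N$ agents has an independent copy of the MDP. A fixed, unknown set $\mathcal G$ of $n=N-f$ agents is honest. The others see everything sampled so far, including the current round, and may send any vectors. Throughout,
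$$1\le f\le N/4,\qquad \alpha=\frac fN,\qquad \beta=\frac1N+\alpha^2 .$$
The letters $c,C$ denote positive absolute constants that may change from line to line.

## 3 The Algorithm

We use the method of Ganesh et al. (2024) with their momentum parameter $1/t$. The six choices of aggregator $F$ are defined in Appendix A.

> **Algorithm 1 (Res-NHARPG).** Start from $\theta_0=\theta_1$. For $t=1,\dots,T-1$:
>
> 1. Each honest agent $i$ draws $\hat\theta$ uniformly from the segment $[\theta_{t-1},\theta_t]$. It samples independent trajectories $\tau\sim\pi_{\theta_t}$ and $\hat\tau\sim\pi_{\hat\theta}$, and sends
> $$u_t^{(i)}=\big(1-\tfrac1t\big)\big(u_{t-1}^{(i)}+B(\hat\tau,\hat\theta)(\theta_t-\theta_{t-1})\big)+\tfrac1t\,g(\tau,\theta_t).$$
> 2. The server sets $u_t=F(u_t^{(1)},\dots,u_t^{(N)})$ and $\theta_{t+1}=\theta_t+\gamma_tu_t/\|u_t\|$. It does not move if $u_t=0$.
>
> Return $\theta_T$.

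Each agent samples at most $2T$ trajectories, so we measure sample complexity by $T$.

## 4 Assumptions and Main Result

**Assumption 4.1.** The function $\log\pi_\theta(a|s)$ is twice continuously differentiable in $\theta$. Its gradient has norm at most $G_1$, and its Hessian has operator norm at most $G_2$.

**Assumption 4.2.** There are $\mu>0$ and $b\ge0$ such that $\delta(\theta):=J^*-J(\theta)-b$ satisfies
$$\|\nabla J(\theta)\|\ge\mu\,\delta(\theta)\qquad\text{whenever }\delta(\theta)\le\tfrac32\delta(\theta_1).$$

**Comments on the assumptions:** Ganesh et al. assume Fisher non-degeneracy with constant $\mu_F$ and compatible approximation error at most $\varepsilon_{\rm bias}$. These give the inequality in Assumption 4.2 for all $\theta$, with $\mu=\mu_F/G_1$ and $b=\sqrt{\varepsilon_{\rm bias}}/(1-\gamma)$ (Fatkhullin et al., 2023). Our upper bounds therefore cover their setting.

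For lower bounds, some restriction on $\theta$ is necessary. Since $J$ is smooth and bounded, $\nabla J\to0$ along any sequence that minimizes $J$. The unrestricted inequality would thus force $\delta\le0$ everywhere, so every starting point would already meet the target. Accordingly, our lower bounds concern the class defined by Assumptions 4.1 and 4.2.

**Table 1.** Per-agent sample complexity, up to logarithmic factors. The last column is used in Theorem 4.4.

| $F$ | Bound of Ganesh et al. | Tight rate $\mathcal T_F$ | $\chi_F(t)$ |
|---|---|---|---|
| MDA | $\beta/\epsilon^2$ | $\beta/\epsilon^2$ | $0$ |
| GM | $1/\epsilon^2$ | $\beta/\epsilon^2$ | $0$ |
| CWTM, MeaMed | $(1/N+\alpha^2\min\{d,N\})/\epsilon^2$ | $\beta/\epsilon^2+\alpha\min\{\sqrt d/\epsilon,\ 1/\epsilon^2\}$ | $\min\{\alpha^2d,\alpha t\}$ |
| CWMed | $\min\{d,N\}/\epsilon^2$ | $\beta/\epsilon^2+\min\{\sqrt d/\epsilon,\ 1/\epsilon^2\}$ | $\min\{d,t\}$ |
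| Krum | $1/\epsilon^2$ | $(\beta+N^{-2/d})/\epsilon^2$ | $tN^{-2/d}$ |

Below, $\tilde O$ hides powers of $\log(N/\epsilon)$ and constants depending on $R,\gamma,G_1,G_2,\mu$. It hides no dependence on $d$.

**Theorem 4.3.** *Let $F$ be one of the six aggregators, let $d\ge1$, and let $0<\epsilon\le1/16$.*

*(a) Let Assumptions 4.1 and 4.2 hold. Take $\gamma_t=(\log T)/(\mu T)$ and $H=\lceil(\log T)/(1-\gamma)\rceil$. There is $T_0=\tilde O(\mathcal T_F+1/\epsilon)$ such that, for every $T\ge T_0$ and every adversary,*
$$\mathbb P\big(J^*-J(\theta_T)\le b+\epsilon\big)\ge1-1/T .$$

*(b) There is an absolute constant $C_0$ with the following property. Let $K\ge1$ and*
$$T\le \mathcal T_F\big/\big(K\log(N/\epsilon)\big)^{C_0}.$$
*Then there are an adversary and an instance satisfying both assumptions, with $R=1$, $\gamma=1/2$, $G_1=G_2=2$, $\mu=1/4$ and $b=0$, such that*
$$\mathbb P\big(J^*-J(\theta_T)>\epsilon\big)>1/3$$
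*for every $H\ge2$ and all deterministic step sizes $0\le\gamma_t\le K/t$.*

For $\epsilon\le\beta$, and in particular for $\epsilon\le1/N$, the term $1/\epsilon$ is dominated and the two parts match. Part (b) covers both the step sizes in (a) and those of Ganesh et al. Its restriction on step sizes is used only for Krum.

Part (a) follows from a bound on the aggregated gradient error. This bound also applies to the original step sizes.

**Theorem 4.4.** *Let Assumption 4.1 hold and let $0\le\gamma_t\le K/t$, where $K\ge1$. There is $V=O(KH)$, with a constant depending only on $R,\gamma,G_1,G_2$, such that for each $t$ and each $L\ge\log(2Nt)$, with probability at least $1-Ce^{-L}$,*
$$\|u_t-\nabla J_H(\theta_t)\|\le\frac{CVL^4}{t}\sqrt{\beta t+1+\chi_F(t)} .$$

**Remark 4.5.** Let $f\asymp\sqrt N$ and $\epsilon\le1/N$. For fixed $d$, every rule except Krum has linear speedup, and Krum has it exactly when $d\le2$. For $d\ge\epsilon^{-2}$, the speedup is $N$ for GM and MDA, $\sqrt N$ for CWTM and MeaMed, and $1$ for CWMed and Krum, up to logarithms. Of the two rules that are always optimal, MDA searches over subsets and needs $f$, whereas GM solves a convex problem with no parameter.

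## 5 Proof Outline for the Upper Bounds

**Key step:** To improve on $\lambda$, we must describe the shape of the cloud of honest errors. These errors are dependent, because the agents share an iterate that reflects all past samples and the adversary's choices. Conditioning on the iterates does not restore independence. We show that the empirical distribution of the errors nevertheless follows the convolution of the noise laws that were actually encountered.

**Detailed Outline:**

**1. Reducing to coupled walks.** Call adapted processes $S_t^i=\sum_{j\le t}X_j^i$, $i\in\mathcal G$, *coupled walks* if, given the past $\mathcal F_{j-1}$, the increments $X_j^i$ are independent with a common centered law $\nu_j$ on the unit ball. The law $\nu_j$ may depend arbitrarily on the past. Write $\Gamma_j$ for its covariance, and set
$$\Sigma_t=\sum_{j\le t}\Gamma_j,\qquad v=\operatorname{tr}\Sigma_t\le t .$$

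As in Ganesh et al. (2024), multiplying the recursion by $t$ and telescoping gives
$$u_t^{(i)}-\nabla J_H(\theta_t)=\frac1t\sum_{j\le t}M_j^i,$$
$$M_j^i=g-\nabla J_H(\theta_j)+(j-1)\big[B(\theta_j-\theta_{j-1})-\nabla J_H(\theta_j)+\nabla J_H(\theta_{j-1})\big].\tag{1}$$
Here $g$ and $B$ are agent $i$'s estimators in round $j$. Given the history up to the choice of $\theta_j$, the $M_j^i$ are i.i.d. and centered. Their norms are at most some $V=O(KH)$ (Appendix B.1). Hence $X_j^i=M_j^i/V$ defines coupled walks.

All six rules commute with translation and positive scaling. It therefore suffices to bound the norm of $F$ applied to the $S_t^i$ and $f$ arbitrary vectors. From now on, fix $t$ and $L\ge\log(2Nt)$.

**2. Bounding the medians.** Let $\varphi_j$ be the characteristic function of $\nu_j$, and let $\hat\mu_t(\omega)=\frac1n\sum_ie^{\mathrm i\langle\omega,S_t^i\rangle}$.

**Lemma 5.1.** *For every fixed $\omega$ and $x>0$,*
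$$\mathbb P\Big(\Big|\hat\mu_t(\omega)-\prod_{j\le t}\varphi_j(\omega)\Big|\ge x\Big)\le2(1+t)e^{-nx^2/8}.$$

The Euclidean norm can be written as an integral of Gaussian kernels. Averaging Lemma 5.1 over Gaussian frequencies then controls the honest objective $\psi(z)=\frac1n\sum_i\|z-S_t^i\|$ in all directions at once.

**Lemma 5.2.** *With probability at least $1-e^{-L}$, every $z$ with $r=\|z\|\ge CL^{3/2}$ satisfies*
$$\frac{\psi(z)-\psi(0)}{r}\ge\frac{cr}{r+\sqrt v}-\frac{CL^{3/2}}{\sqrt N}.$$

At the geometric median, the left side is at most $f/n$. This gives the term $\alpha^2$ in the rate.

**3. Bounding Krum.** Krum rounds an accurate center to the nearest input.

**Lemma 5.3.** *Suppose the honest inputs have norm at most $D$. There is a point $\bar x$ within $10fD/n$ of their mean such that Krum returns an input closest to $\bar x$.*

What matters, then, is how close the best honest walk comes to zero. Put $\rho_0=C_*L^{7/2}$, where $C_*$ is a large absolute constant.

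**Lemma 5.4.** *(a) With probability at least $1-Ce^{-L}$,*
$$\min_i\|S_t^i\|\le CL^4\big(1+\sqrt t\,N^{-1/d}\big).$$
*(b) Suppose $d\le L$ and $\sigma^2I\preceq\Gamma_j\preceq(1+L^{-2})\sigma^2I$ for all $j$, with $\sigma>0$ deterministic. Then, for $\rho\ge\rho_0$,*
$$\mathbb P(\|S_t^i\|\le\rho)\le C\Big(\frac{\rho^2}{\rho^2+\sigma^2t}\Big)^{d/2}+Ce^{-3L}.$$

**4. Obtaining the final bound.** Appendix B.6 combines these lemmas and treats the remaining rules. Appendix B.7 converts gradient error into suboptimality.

## 6 Hard Instances

Let $\phi(x)=1/(1+e^x)$, $\gamma=1/2$ and $\theta_1=0$. Each instance has one decision state, visited at most once. Elsewhere, actions have no effect and the policy does not depend on $\theta$. Every trajectory ends in an absorbing state with zero reward.

Each instance will satisfy
$$J^*-J(\theta)=4\epsilon\,\phi(\langle w,\theta\rangle)\tag{2}$$
for some unit vector $w$. Since $\phi'=-\phi(1-\phi)$ and $\phi(0)=1/2$, Assumption 4.2 holds with $\mu=1/4$ and $b=0$. Also, the gap exceeds $\epsilon$ whenever $\langle w,\theta\rangle\le1$. Direct differentiation of the policies below gives Assumption 4.1 with $G_1=G_2=2$.

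**Instance I (a biased coin).** The agent chooses $a\in\{\pm1\}$ with probability $\phi(-a\langle e_1,\theta\rangle)$. The environment then draws an independent sign $y$ with mean $\pm4\epsilon$ and moves to a state with reward $ay$. Equation (2) holds with $w=\pm e_1$.

**Lemma 6.1.** *If $T\le c\beta/\epsilon^2$, then for one of the two signs and some adversary, the gap exceeds $\epsilon$ with probability at least $3/8$. This holds for any server rule.*

This is the usual contamination argument (Chen et al., 2018; Alistarh et al., 2018), included for completeness. The sign and the corrupted set in Lemma 6.1 may depend on the server rule. Appendix B.8 shows that one choice works for all step sizes, as Theorem 4.3(b) requires.

**Instance II (sparse samples with a dense mean).** Let
$$m=\min\{d,\lfloor(8\epsilon)^{-2}\rfloor\},\qquad w=\frac{e_1+\dots+e_m}{\sqrt m},\qquad \kappa=\frac1{8-2/\sqrt m}.$$
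The trajectory starts in the decision state with probability $8\epsilon\sqrt m$, and in the absorbing state otherwise. Action $0$ has reward $0$, and actions $1,\dots,m$ have reward $1$. The policy is
$$\pi_\theta(0)=q(\theta):=\frac{\phi(\langle w,\theta\rangle)}{2\sqrt m},\qquad \pi_\theta(k)=(1-q(\theta))\frac{e^{\kappa\langle e_k,\theta\rangle}}{\sum_{l\le m}e^{\kappa\langle e_l,\theta\rangle}} .$$

**Lemma 6.2.** *Let $k_0=f$ for CWTM and MeaMed, and $k_0=\lfloor N/4\rfloor$ for CWMed. Suppose all agents follow the protocol, $k_0\ge\log_2(2m)$, and $T\le k_0\sqrt m/(16eN\epsilon)$. Then $\theta_T=0$ with probability at least $1/2$.*

**Instance III (isotropic exploration noise).** Let
$$m=\min\{d,\lfloor\log N\rfloor\},\qquad L=10\log(N/\epsilon),\qquad\kappa=\frac{c_1}{KL^3},$$
where $c_1$ is a small absolute constant. An action is a pair $(a,z)\in\mathbb R^m\times\{0,1\}$, with reward $1-z/2$. Under $\pi_\theta$, the variables $a_k-\kappa\langle e_k,\theta\rangle$ are independent standard logistic. Independently, $z=1$ with probability $8\epsilon\,\phi(\langle e_1,\theta\rangle)$. Equation (2) holds with $w=e_1$.

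**Lemma 6.3.** *Let $\ell=K\log(N/\epsilon)$, and suppose $\beta+\epsilon^2T\le\ell^{-C_2}N^{-2/d}$ for a large absolute constant $C_2$. Let one agent always send $0$, and let all others follow the protocol. With Krum and $\gamma_t\le K/t$, we have $\|\theta_T\|\le1$ with probability at least $4/5$.*

**Proof of Theorem 4.3(b).** It suffices to obtain each summand of $\mathcal T_F$ separately. Instance I gives $\beta/\epsilon^2$.

For the coordinate-wise rules, $\sqrt m\ge c\min\{\sqrt d,1/\epsilon\}$, so Lemma 6.2 gives the second summand when $k_0\ge\log_2(2m)$. Otherwise that summand is at most $C\log(1/\epsilon)/(N\epsilon^2)$, and Instance I covers it.

For Krum, use Lemma 6.3 if $\beta\le\frac12\ell^{-C_2}N^{-2/d}$, and Instance I otherwise. ∎

## 7 Summary

We have determined, up to logarithmic factors, the sample complexity of Res-NHARPG for its six aggregators when $f\le N/4$ and $\epsilon\le\beta$. The resilience coefficient does not predict their ranking. The geometric median is optimal in every dimension, the coordinate-wise rules lose signal when samples are sparse, and Krum is limited by the distance from the true gradient to the nearest honest estimate. We leave open the exact logarithmic factors and the rates as $f$ approaches $N/2$.

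## A Details of aggregator functions

The inputs are $x_1,\dots,x_N$. Our bounds hold for any fixed way of breaking ties.

- **MDA** averages a subset of $n$ inputs with smallest diameter.
- **GM** returns a minimizer of $\sum_i\|z-x_i\|$.
- **CWMed** takes a median in each coordinate.
- **CWTM** removes the $f$ largest and $f$ smallest values in each coordinate, and averages the rest.
- **MeaMed** averages, in each coordinate, the $n$ values closest to the median.
- **Krum** returns an input $x_i$ minimizing the score $\min_{|I|=n}\sum_{j\in I}\|x_i-x_j\|^2$. This score is the sum of squared distances to the $n-1$ nearest other inputs, as in Ganesh et al.

## B Proof details

### B.1 Notations and standard facts

Under Assumption 4.1, the definitions give $\|g\|=O(1)$ and $\|B\|=O(H)$, and hence $\|\nabla^2J_H\|=O(H)$. Since $(j-1)\|\theta_j-\theta_{j-1}\|\le K$, equation (1) gives $V=O(KH)$. Moreover, $J$ is $L_0$-smooth with $L_0=O(1)$, and $\|\nabla J-\nabla J_H\|=O(H\gamma^H)$ (Yuan et al., 2022). These constants depend only on $R,\gamma,G_1,G_2$.

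We use two inequalities for martingales whose increments have norm at most $1$.

- In a Hilbert space, $\mathbb P(\|S_t\|\ge x)\le2e^{-x^2/(2t)}$ (Pinelis, 1994).
- On the line, with predictable variance $v$, $\mathbb P(|S_t|\ge x,\ v\le y)\le2e^{-x^2/(2y+2x)}$ (Freedman, 1975).

Put $Q=e^L\ge2Nt\ge8$ and $\Lambda=6\sqrt L$. Apply the first inequality to each walk and to their sum. With probability at least $1-C/Q$,
$$D:=\max_i\|S_t^i\|\le C\sqrt{tL},\qquad\|\bar S\|\le C\sqrt{tL/N},\qquad\text{where }\bar S=\frac1n\sum_iS_t^i.\tag{3}$$

### B.2 Proof of Lemma 5.1

We use Pinelis's potential $\cosh|x|$ on $\mathbb C=\mathbb R^2$. Its Hessian has norm at most $\cosh|x|$. If $Z$ is centered and $|Z|\le1$, then $\cosh|x+sZ|\le e^s\cosh|x|$. Since $\int_0^1(1-s)e^s\,ds<1$, Taylor's formula gives
$$\mathbb E\cosh|x+Z|\le(1+\mathbb E|Z|^2)\cosh|x|.\tag{4}$$

Suppress $\omega$ and let $\Delta_j=\hat\mu_j-\prod_{l\le j}\varphi_l$. Then $\Delta_0=0$ and
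$$\Delta_j=\varphi_j\Delta_{j-1}+\sum_i\xi_j^i,\qquad \xi_j^i=\tfrac1ne^{\mathrm i\langle\omega,S_{j-1}^i\rangle}\big(e^{\mathrm i\langle\omega,X_j^i\rangle}-\varphi_j\big).$$
Given the past, the $\xi_j^i$ are independent, centered and bounded by $2/n$. Each has variance $(1-|\varphi_j|^2)/n^2\le2(1-|\varphi_j|)/n^2$. Thus a step adds noise only to the extent that it contracts the existing error.

For $0<y\le n/2$, set $Z_j=\cosh(y|\Delta_j|)$ and $A=e^{2y^2/n}$. Apply (4) once per agent, and then use the convexity of $\log\cosh$:
$$\mathbb E[Z_j\mid\mathcal F_{j-1}]\le\cosh(y|\varphi_j||\Delta_{j-1}|)\,A^{1-|\varphi_j|}\le Z_{j-1}^{|\varphi_j|}A^{1-|\varphi_j|}\le Z_{j-1}+A .$$
Hence $\mathbb EZ_t\le(1+t)A$. For $x\le2$, Markov's inequality with $y=nx/4$ proves the claim. For $x>2$ the event is empty. ∎

### B.3 Proof of Lemma 5.2

Let $\omega\sim\mathcal N(0,I_d)$ be an auxiliary variable, and put
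$$q=\omega^\top\Sigma_t\omega,\qquad \mathcal E_s=\big|\hat\mu_t(s\omega)-e^{-s^2q/2}\big|,\qquad\tau=8\sqrt{L/n}.$$
Note that $\tau\ge1/Q$. Let $\rho=C'\Lambda L$, where $C'\ge4$ is chosen last, and set $s_1=1/\rho$ and $s_0=s_1Q^{-2}$. The constants $C$ below do not depend on $C'$.

**Sampling error.** Let $p(s)$ be the $\omega$-probability that $|\hat\mu_t(s\omega)-\prod_j\varphi_j(s\omega)|>\tau$. Lemma 5.1 gives $\mathbb Ep(s)\le Q^{-6}$. By Jensen's and Markov's inequalities, with probability at least $1-1/Q$,
$$\sqrt{p(s_1)}+\int_{s_0}^{s_1}\sqrt{p(s)}\,\frac{ds}s\le\frac1Q.\tag{5}$$
Fix a realization satisfying (5). The rest of the proof is deterministic.

**Gaussian approximation.** Call $\omega$ *regular* if
$$\sum_j\int|\langle\omega,x\rangle|^3\,\mathbf 1\{|\langle\omega,x\rangle|>\Lambda\}\,\nu_j(dx)\le1/Q .$$
The $\omega$-mean of the left side is at most $tQ^{-8}$. So $\omega$ is irregular with probability at most $Q^{-2}$.

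Take a regular $\omega$ and $s\le s_1$, so that $s\Lambda\le1/4$. Let $\sigma_j^2$ and $\kappa_j$ be the second and third absolute moments of $s\langle\omega,X\rangle$ under $\nu_j$. Then $\sigma_j^3\le\kappa_j\le1$ and
$$\kappa:=\sum_j\kappa_j\le s\Lambda\cdot s^2q+1/Q\le s^2q/4+1 .$$
Taylor's formula gives $|\varphi_j(s\omega)-e^{-\sigma_j^2/2}|\le\kappa_j/6+\sigma_j^4/8\le\kappa_je^{-\sigma_j^2/2}$. Therefore
$$\Big|\prod_j\varphi_j(s\omega)-e^{-s^2q/2}\Big|\le e^{-s^2q/2}(e^\kappa-1)\le e\kappa\,e^{-s^2q/4}\le C\big(s\Lambda e^{-s^2q/8}+1/Q\big).$$
Thus, outside a set of $\omega$-probability at most $p(s)+Q^{-2}$,
$$\mathcal E_s\le C\tau+Cs\Lambda e^{-s^2q/8}.\tag{6}$$
On the exceptional set we use $\mathcal E_s\le2$.

**From frequencies to distances.** Define
$$k_s(z)=\frac1n\sum_ie^{-s^2\|z-S_t^i\|^2/2}=\mathbb E_\omega\big[\hat\mu_t(s\omega)e^{-\mathrm is\langle\omega,z\rangle}\big].$$
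Replacing $\hat\mu_t(s\omega)$ by $e^{-s^2q/2}$ gives
$$\bar k_s(z)=\det(I+s^2\Sigma_t)^{-1/2}\exp\big(-\tfrac{s^2}2z^\top(I+s^2\Sigma_t)^{-1}z\big).$$
We use the classical identity $\int_0^\infty(1-e^{-s^2a^2/2})s^{-2}ds=a\sqrt{\pi/2}$ for $a\ge0$. Since $k_s$ is nonnegative and nonincreasing in $s$,
$$\sqrt{\pi/2}\,\big(\psi(z)-\psi(0)\big)\ge\int_0^{s_1}\big(k_s(0)-k_s(z)\big)\frac{ds}{s^2}-\rho\,k_{s_1}(z).\tag{7}$$
Let $r=\|z\|\ge\rho$. We estimate the right side in three parts.

*The Gaussian term.* The difference $\bar k_s(0)-\bar k_s(z)$ is nonnegative. For $s\le1/(r+\sqrt v)$, it is at least $e^{-1/2}(1-e^{-s^2r^2/4})\ge s^2r^2/9$. Its contribution to the integral is therefore at least $r^2/(9(r+\sqrt v))$.

*The replacement error.* Replacing $k_s$ by $\bar k_s$ changes $k_s(0)-k_s(z)$ by at most $s\,\mathbb E_\omega[|\langle\omega,z\rangle|\mathcal E_s]$.

For $s\le s_0$, use $\mathcal E_s\le\frac sn\sum_i|\langle\omega,S_t^i\rangle|+s\sqrt q$. This has $L^2(\omega)$ norm at most $2st$, so this range contributes at most $2rts_0\le2r\tau$.

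For $s_0\le s\le s_1$, Gaussian integration gives
$$\mathbb E_\omega\big[|\langle\omega,z\rangle|e^{-s^2q/8}\big]\le r\det(I+s^2\Sigma_t/4)^{-1/2}\le r(1+s^2v/4)^{-1/2}.$$
By (5), (6) and Cauchy–Schwarz, this range contributes at most
$$Cr\int_{s_0}^{s_1}\Big(\tau+\sqrt{p(s)}+\frac{s\Lambda}{1+s\sqrt v}\Big)\frac{ds}s\le Cr\tau L+\frac{Cr\Lambda L}{\rho+\sqrt v}.$$

*The last term of (7).* By (5) and (6),
$$k_{s_1}(z)\le\bar k_{s_1}(z)+\mathbb E_\omega\mathcal E_{s_1}\le C\tau+\frac{C\rho}{\rho+\sqrt v}.$$

Together, these estimates bound (7) from below by
$$\frac{r^2}{9(r+\sqrt v)}-Cr\tau L-C\,\frac{r\Lambda L+\rho^2}{\rho+\sqrt v}.$$
If $r\ge C'\rho$, the last term is at most
$$\frac{2C}{C'}\cdot\frac{r\rho}{\rho+\sqrt v}\le\frac{2C}{C'}\cdot\frac{r^2}{r+\sqrt v}.$$
Choosing $C'$ large proves the lemma. ∎

### B.4 Proof of Lemma 5.3

Let $x^*$ be the output, let $I$ attain its score, and let $\bar x$ be the mean over $I$. Every input $y$ satisfies
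$$\sum_{j\in I}\|x^*-x_j\|^2\le\operatorname{score}(y)\le\sum_{j\in I}\|y-x_j\|^2 .$$
Expanding both sums around $\bar x$ gives $\|x^*-\bar x\|\le\|y-\bar x\|$.

An honest input has score at most $4nD^2$, and $I$ contains at least $n-f\ge2n/3$ honest inputs. Hence $\|x^*\|\le(1+\sqrt6)D\le4D$. All $n$ honest inputs are thus within $5D$ of $x^*$, and so are its $n$ nearest inputs, which form $I$. The sets $I$ and $\mathcal G$ differ by at most $f$ replacements, each over a distance of at most $10D$. ∎

### B.5 Proof of Lemma 5.4

We use Gaussian test functions that solve the backward heat equation, in the spirit of the comparison arguments for controlled martingales in Armstrong & Zeitouni (2016). For $\rho\ge\rho_0$ and $W\succeq\rho^2I$, define
$$h(W,x)=\rho^d\det(W)^{-1/2}e^{-x^\top W^{-1}x/2}\in(0,1].$$

**A one-step estimate.** If $X$ is centered, with $\|X\|\le1$ and covariance $\Gamma$, then
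$$\big|\mathbb Eh(W,x+X)-h(W+\Gamma,x)\big|\le\frac1{4L^2}\log\frac{\det(W+\Gamma)}{\det W}\;h(W+\Gamma,x)+Q^{-4}.\tag{8}$$

To prove this, put $y=W^{-1/2}x$, $Y=W^{-1/2}X$, $A=\mathbb EYY^\top$ and $a=\operatorname{tr}A\le\rho^{-2}$. If $\|y\|>\Lambda$, both terms on the left of (8) lie in $[0,e^{-\Lambda^2/8}]$, and $e^{-\Lambda^2/8}\le Q^{-4}$.

If $\|y\|\le\Lambda$, use $\|Y\|\le1/\rho\le1/\Lambda$ to expand
$$\frac{\mathbb Eh(W,x+X)}{h(W,x)}=\mathbb Ee^{-\langle y,Y\rangle-\|Y\|^2/2}=1-\frac a2+\frac{y^\top Ay}2+O(\Lambda^3a/\rho),$$
$$\frac{h(W+\Gamma,x)}{h(W,x)}=\frac{e^{y^\top(I-(I+A)^{-1})y/2}}{\sqrt{\det(I+A)}}=1-\frac a2+\frac{y^\top Ay}2+O(\Lambda^4a^2).$$
The implied constants are absolute, and $\Lambda^4a^2\le\Lambda^3a/\rho$. The second ratio is at least $1/2$, and $a\le2\log\det(I+A)$. Since $\Lambda^3/\rho\le216/(C_*L^2)$, estimate (8) follows for large $C_*$.

**Part (a).** Take $\rho=\rho_0(1+\sqrt tN^{-1/d})$. If $\rho^2>t$, the claim follows from (3). Otherwise $\rho_0N^{-1/d}\le1$, so $d\le\log N\le L$.

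The final covariance is random, so we take a union bound over approximations to it. Round the entries of $\Sigma_t$ to integers and add $(\rho^2+d/2)I$. The result $W_0$ satisfies
$$\rho^2I\preceq W_0-\Sigma_t\preceq2\rho^2I.\tag{9}$$
There are at most $(2t+1)^{d^2}\le e^{L^3}$ possible matrices $W_0$, and each satisfies $\rho^2I\preceq W_0\preceq3tI$.

Fix one of them and put $W_j=W_0-\Sigma_j$. From the first $j$ at which $W_j\succeq\rho^2I$ would fail, replace all increments and covariances by zero. This modification is predictable, and it has no effect on the event (9). Define
$$\eta_j=\frac1{4L^2}\log\frac{\det W_{j-1}}{\det W_j},\qquad m_j=\frac12\prod_{l\le j}(1-\eta_l)^{-1}.$$
The sum of the $\eta_j$ telescopes to at most $d\log(3t)/(4L^2)\le1/4$. So $m_j$ is predictable and lies in $[1/2,1]$. By (8), each process
$$Z_j^i=1-m_jh(W_j,S_j^i)+(t-j)Q^{-4}$$
is a nonnegative supermartingale. By conditional independence, so is $\prod_iZ_j^i$.

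At time $0$, we have $h(W_0,0)\ge(\rho^2/(3t))^{d/2}\ge\rho_0/(2N)$. Therefore $\prod_iZ_0^i\le3e^{-2L^3}$ for large $C_*$.

At time $t$, suppose (9) holds and every $\|S_t^i\|$ exceeds $\Lambda\rho$. Then each $h(W_t,S_t^i)\le Q^{-4}$, so $\prod_iZ_t^i\ge1/2$. This event has probability at most $6e^{-2L^3}$. A union bound over $W_0$ gives $\min_i\|S_t^i\|\le\Lambda\rho$ with the required probability.

**Part (b).** Let $w_j=\rho^2+(1+L^{-2})\sigma^2(t-j)$. Then $(w_j+\sigma^2)I\preceq w_jI+\Gamma_j\preceq w_{j-1}I$, so
$$h(w_jI+\Gamma_j,x)\le\Big(1+\frac{L^{-2}}{t-j+1}\Big)^{d/2}h(w_{j-1}I,x).$$
By (8), the numbers $h_j=\mathbb Eh(w_jI,S_j^i)$ satisfy
$$h_j\le\Big(1+\frac d{4L^2}\log\frac{w_{j-1}}{w_j}\Big)\Big(1+\frac{L^{-2}}{t-j+1}\Big)^{d/2}h_{j-1}+Q^{-4}.$$
Since $d\le L$ and $w_0/\rho^2\le Q$, the product of all the multipliers is at most $C$. Hence
$$\mathbb Ee^{-\|S_t^i\|^2/(2\rho^2)}=h_t\le C(\rho^2/w_0)^{d/2}+CtQ^{-4}.$$
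Markov's inequality finishes the proof. ∎

### B.6 Proof of Theorem 4.4

Let $z$ be the output of $F$ on the coupled walks and $f$ arbitrary vectors. We show that $\|z\|^2\le CL^8(\beta t+1+\chi_F(t))$. We work on the event (3) and on the events of the lemmas invoked below.

**MDA.** This rule is $(f,2f/n)$-resilient (Farhadkhani et al., 2022). So $\|z-\bar S\|\le4fD/n$, and (3) gives the claim, as in Ganesh et al.

**Krum.** Lemma 5.3 gives $\|z\|\le2\|\bar x\|+\min_i\|S_t^i\|$, where $\|\bar x\|\le C\sqrt{\beta tL}$. Apply Lemma 5.4(a).

**GM.** Let $r=\|z\|$. Comparing the objective at $z$ and at $0$ gives $\psi(z)-\psi(0)\le fr/n\le r/3$. Since $\psi(z)\ge r-\psi(0)$, we obtain
$$r\le3\psi(0)\le3D.\tag{10}$$
By Lemma 5.2, either $r\le CL^{3/2}$ or
$$\frac r{r+\sqrt v}\le\xi:=C\big(\alpha+L^{3/2}/\sqrt N\big).$$
If $\xi\le1/2$, this gives
$$r\le CL^{3/2}+2\xi\sqrt v.\tag{11}$$
If $\xi>1/2$, then (10) gives $r\le C\xi\sqrt{tL}$. Both bounds suffice.

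**CWMed.** Each coordinate of $z$ is a one-dimensional GM. The first inequality of (10) and Jensen's inequality give
$$\|z\|^2\le\frac9n\sum_i\|S_t^i\|^2\le CtL .$$
This suffices if $d>t$.

If $d\le t$, apply Lemma 5.2 to every coordinate, with $2L$ in place of $L$. When the resulting $\xi$ exceeds $1/2$, the last display again suffices. Otherwise (11) holds in coordinate $k$ with $v_k=(\Sigma_t)_{kk}$. Since $\sum_kv_k\le t$, we get $\|z\|^2\le C(dL^3+\xi^2t)$.

**CWTM and MeaMed.** In coordinate $k$, let $x_i$ be the honest values, and let $s_k$ be the sum of the $f$ largest $|x_i|$. We claim that both rules satisfy
$$|z_k-\bar S_k|\le6s_k/N.\tag{12}$$

CWTM lies between the mean of the $n-f$ smallest and the mean of the $n-f$ largest honest values. Deleting $f$ honest values changes their mean by at most $2s_k/(n-f)$, which gives (12).

For MeaMed, let $y$ be the median. At least $N/2-f\ge f$ honest values have absolute value at least $|y|$, so $f|y|\le s_k$. The rule replaces at most $f$ honest values by values at least as close to $y$. Replacing $x_i$ changes the sum by at most $2|x_i-y|$. The mean therefore changes by at most $4s_k/n$, which gives (12).

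By Cauchy–Schwarz, $\sum_ks_k^2\le f\sum_i\|S_t^i\|^2$. Hence $\|z-\bar S\|^2\le C\alpha tL$. This suffices if $d>Nt$, because then $\alpha^2d\ge\alpha t$.

If $d\le Nt$, apply Freedman's inequality with a union bound over $i$, $k$ and $y\in\{1,\dots,t\}$. With probability at least $1-C/Q$, it gives $s_k\le Cf(\sqrt{v_kL}+L)$ for all $k$. So we also have $\|z-\bar S\|^2\le C\alpha^2(tL+dL^2)$. Taking the smaller of the two bounds completes the proof. ∎

### B.7 Proof of Theorem 4.3(a)

Write $\bar\gamma=(\log T)/(\mu T)$, $\delta_t=\delta(\theta_t)$ and $e_t=\|u_t-\nabla J(\theta_t)\|$. The inner product of $\nabla J(\theta_t)$ with the normalized direction is at least $\|\nabla J(\theta_t)\|-2e_t$, including when $u_t=0$. By smoothness,
$$\delta_{t+1}\le\delta_t-\bar\gamma\|\nabla J(\theta_t)\|+2\bar\gamma e_t+L_0\bar\gamma^2/2 .$$
Let $E=\sum_{t<T}(2\bar\gamma e_t+L_0\bar\gamma^2/2)$, so that $\delta_t\le\delta_1+E$ for all $t\le T$.

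If $\delta_1\le2E$, then $\delta_T\le3E$. Otherwise Assumption 4.2 applies at every iterate, and
$$\delta_T\le(1-\mu\bar\gamma)^{T-1}\delta_1+E\le2\delta_1/T+E .$$

Apply Theorem 4.4 for all $t<T$, with $K=\max\{1,(\log T)/\mu\}$ and $L=\log(CNT^2)$. The function $\chi_F$ is nondecreasing, the truncation bias is $O((\log T)/T)$, and $\delta_1\le2R/(1-\gamma)$. Thus, with probability at least $1-1/T$,
$$\delta_T\le O\big(\log^C(NT)\big)\,\frac{\sqrt{\beta T+1+\chi_F(T)}}T .$$
If $T=y(\mathcal T_F+1/\epsilon)$ with $y\ge1$, the fraction is at most $\epsilon\sqrt{3/y}$. Hence $\delta_T\le\epsilon$ once $y$ exceeds a polylogarithmic threshold. ∎

### B.8 Proof of Lemma 6.1

The environment's randomness at one agent is a sequence of $2T$ independent signs. Let $P_\pm$ be its law in the two instances. By Pinsker's inequality, $k$ signs give total variation distance at most $5\epsilon\sqrt k$. Every output has gap above $\epsilon$ in at least one instance.

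If $\alpha^2\le1/N$, let all agents follow the protocol. For small $c$, the two joint laws have total variation distance at most $1/4$. One of the failure probabilities is then at least $3/8$.

If $\alpha^2>1/N$, then $\upsilon=\mathrm{TV}(P_+,P_-)\le\alpha/8$ for small $c$. There are probability laws $P'_\pm$ with
$$\frac{\max(P_+,P_-)}{1+\upsilon}=\frac1{1+\upsilon}P_\pm+\frac\upsilon{1+\upsilon}P'_\pm .$$
Corrupt each agent independently with probability $\upsilon/(1+\upsilon)$. Corrupted agents follow the protocol with signs drawn from $P'_\pm$. The output then has the same law in both instances, so it fails in one of them with probability at least $1/2$. By Markov's inequality, more than $f$ agents are corrupted with probability at most $1/8$. Some fixed set of at most $f$ corrupted agents therefore causes failure with probability at least $3/8$. ∎

**One choice for all step sizes.** For Algorithm 1 the sign and the corrupted set can be fixed in advance, provided ties are broken symmetrically. By this we mean that the law of the output commutes with negating the inputs and is unchanged by permuting them, which can always be arranged by a random sign and a random permutation. In that case, negating $\theta$, the actions and the signs exchanges the two instances, so their failure probabilities are equal and we may take the sign $+$. Also, only the number of corrupted agents matters. The adversary can therefore own agents $1,\dots,f$, draw this number from the binomial law above, and corrupt that many of its agents, or none if the number exceeds $f$. This causes failure with probability at least $3/8$ for every choice of step sizes. Under an asymmetric tie-breaking rule, Lemma 6.1 gives the same lower bound, with the sign and the corrupted set in Theorem 4.3(b) chosen after the step sizes.

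### B.9 Proof of Lemma 6.2

At $\theta=0$, the softmax factor of action $k$ has score $\kappa(e_k-w/\sqrt m)$. The choice of $\kappa$ gives $\nabla\log(1-q)(0)=\kappa w/\sqrt m$. Hence $g=\kappa e_k$ if action $k\ge1$ is taken, and $g=0$ otherwise.

Couple the run with one in which $\theta$ is held at $0$. In the latter run the Hessian correction vanishes, and each message is an average of such sparse vectors. Among the at most $NT$ gradient samples, the number equal to $\kappa e_k$ is binomial with mean at most $8\epsilon NT/\sqrt m\le k_0/(2e)$. It reaches $k_0$ with probability at most $2^{-k_0}$.

Thus, with probability at least $1-m2^{-k_0}\ge1/2$, fewer than $k_0$ agents ever have a nonzero entry in any given coordinate. The rule under consideration then returns $0$ in every round. By induction, the two runs coincide. ∎

### B.10 Proof of Lemma 6.3

The hypothesis implies $T\le\epsilon^{-2}$ and $\epsilon\le\ell^{-C_2/2}$. In particular, $L\ge\log(2NT)$. Also $N^{-1/d}\le e^2N^{-1/m}$. Below, $P$ denotes a quantity bounded by an absolute power of $\ell$ that does not depend on $C_2$. All estimators are supported on the first $m$ coordinates, so we work in $\mathbb R^m$.

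**The noise is nearly isotropic at every iterate.** The logistic part of the score is $\kappa U$, where
$$U_k=\tanh\big((a_k-\kappa\langle e_k,\theta\rangle)/2\big).$$
The vector $U$ is uniform on $[-1,1]^m$ and independent of $z$. In this instance, $g$ is the reward times $\nabla\log\pi_\theta$, and $B$ is the reward times $\nabla\log\pi_\theta\nabla\log\pi_\theta^\top+\nabla^2\log\pi_\theta$.

We always have $\|g\|,\|B\|\le C$, so we may take $V=CK\ge1$. When $z=0$, we have $\|g-\kappa U\|\le C\epsilon$ and $\|B\|\le C(\kappa^2m+\epsilon)$. The event $z=1$ has probability at most $8\epsilon$. By (2), $\|\nabla J\|,\|\nabla^2J\|\le\epsilon$. Equation (1) therefore gives
$$M_t^i=\kappa U+Y,\qquad\mathbb E\big[\|Y\|^2\mid\mathcal F_{t-1}\big]\le CK^2(\kappa^4m^2+\epsilon)\le\Big(\frac\kappa{20L^2}\Big)^2,$$
where the last step holds for small $c_1$ and large $C_2$.

In every unit direction, the conditional standard deviation of $M_t^i$ is thus within $\kappa/(20L^2)$ of $\kappa/\sqrt3$. So Lemma 5.4(b) applies in dimension $m$, with $\sigma\ge\kappa/(2V)$.

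**Small balls are unlikely at every scale.** We claim that, for all $x>0$ and $t\le T$,
$$\mathbb P(\|S_t^i\|\le x\sqrt t)\le(Px)^m+CQ^{-3}.\tag{13}$$
If $x\sqrt t\ge1$, apply Lemma 5.4(b) with $\rho=\rho_0x\sqrt t$.

If $x\sqrt t<1$, the event requires $\|S_{t-1}^i\|\le2$. By the same lemma, this has probability at most $C(\rho_0/(\sigma\sqrt t))^m+CQ^{-3}$, a bound that is trivial for $t=1$. Now condition on the past, on $z$, and on $(\hat\theta,\hat\tau)$. Then $X_t^i$ is uniform on a cube of side at least $\kappa/V$. It lands in the required ball with probability at most $\min\{1,(2Vx\sqrt t/\kappa)^m\}$. Multiplying the two bounds gives (13).

**Krum rarely selects a nonzero vector.** Fix $t<T$. By Lemma 5.3 and (3), with probability at least $1-C/Q$, Krum returns an input closest to a point $\bar x$ with
$$\|\bar x\|\le\epsilon+CV\sqrt{\beta L/t}.$$
Since $0$ is an input, $\|u_t\|\le2\|\bar x\|$. If $u_t\ne0$, then $u_t$ is the message of an agent $i$ that follows the protocol. That agent satisfies $\|S_t^i\|\le x\sqrt t$, where
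$$x=3\epsilon\sqrt T+C\sqrt{\beta L}\le C\sqrt L\,\ell^{-C_2/2}N^{-1/m}.$$
By (13) and a union bound over agents,
$$\mathbb P(u_t\ne0)\le\big(CP\sqrt L\,\ell^{-C_2/2}\big)^m+C/Q\le\frac1{5KL}$$
for large $C_2$. Here we used $1/Q\le\epsilon^2\le\ell^{-C_2}$. Finally,
$$\mathbb E\|\theta_T\|\le\sum_{t<T}\frac Kt\,\mathbb P(u_t\ne0)\le\frac{1+\log T}{5L}\le\frac15 ,$$
and Markov's inequality completes the proof. ∎
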